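\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}^{n-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ls}{\lambda_\star}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Limiting Equations of Symmetric Tensor Deflation:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

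\noindent\textbf{Résumé --}
Les équations limites proposées par Seddik, Goulart et Guillaud pour la
déflation de Hotelling omettent un terme dès la deuxième étape. Nous donnons
un contre-exemple, puis une preuve courte du système corrigé, fondée sur une
estimation de premier moment et sur le théorème de Pythagore.

\medskip
\noindent\textbf{Abstract --}
Seddik, Goulart and Guillaud stated a system of equations for the limiting
weights and alignments produced by Hotelling deflation on a symmetric spiked
tensor. We show that this system is correct at the first deflation step but
misses a nonzero term at the second, so that their theorem is false as
printed. We prove the corrected theorem for every rank and every order
$d\ge3$, under weaker hypotheses on the output of the algorithm. The proof
rests on one first-moment estimate and Pythagoras' theorem. It uses no
resolvents, no Stein's lemma and no derivatives with respect to the noise.

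\section{Introduction}

In source separation and in moment methods for latent variable models, the
unknown parameters are stored in a symmetric tensor of low rank
\cite{AGHKT},
\[
  X=\sum_{k=1}^r\beta_k\,x_k^{\otimes d},\qquad x_k\in\sph .
\]
Hotelling's deflation \cite{Hot} estimates its terms greedily, by removing one
best rank-one approximation at a time. This recovers orthogonal components
exactly, but it does not in general recover correlated ones \cite{SC}.

Suppose now that $n$ is large and that $X$ is observed in Gaussian noise. For
$r=1$, the accuracy of the best rank-one approximation was determined in
\cite{JLM}, and \cite{GCC} approached the same question through random
matrices and Stein's lemma. The latter method was applied to the deflation of
asymmetric tensors in \cite{SGD,SMD,SGDG}, and to the symmetric case by
Seddik, Goulart and Guillaud \cite{SGG}. The main theorem of \cite{SGG}
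(Theorem~3.3 there) asserts that the limits of the estimated weights and
alignments solve a system, reproduced as (\ref{S}) below. Its proof is given
in outline, and we know of no other. Completing that outline would require
differentiating each estimate with respect to the noise, although maximizers
jump, and then controlling products of resolvents at noise-dependent points.

Our purpose is to give a short and complete proof. The statement has to be
changed first, because \emph{the theorem is false as printed}. One equation of
the second step fails whenever the output of the algorithm satisfies the
hypothesis of \cite{SGG} (Corollary~\ref{cor}), and there are parameters for
which it does satisfy it (Proposition~\ref{ex}). What we prove is the
corrected system (\ref{Sp}), in Theorem~\ref{main}.

The idea is to look at the noise only on the subspace, of bounded dimension,
spanned by the signal vectors and their estimates. A first-moment count bounds
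the norm of this small tensor from above. The eigenvalue equations give its
components along $r$ orthogonal directions, and so bound the norm from below.
The two bounds are compatible only if they are equal. This determines the
small tensor completely, and all the equations are read off from it at once.

Counting critical points with the Kac--Rice formula is a standard method for
spin glasses \cite{ABC,Sub17} and spiked tensors \cite{BMMN,RBBC,Pic}. The
idea of locating them at the zero of a nonpositive exponent comes from work on
topological trivialization \cite{ABL,BCNS,HS}. What we add is to count whole
deflation sequences, and to reduce the resulting optimization to a function of
one variable by an orthogonal decomposition.

\section{Spiked tensor and deflation}

Fix $d\ge3$, $r\ge1$, weights $\beta_k>0$ and correlations
$\alpha_{jk}=\ip{x_j}{x_k}$, and put $\kappa=(d-1)/d$. We observe $S=X+N$,
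where $N=W/\sqrt n$ and $W$ has density proportional to $e^{-\|W\|^2/2}$ on
the symmetric tensors of order $d$, as in \cite{GCC,SGG}. Here $\|\cdot\|$ is
the Euclidean norm, and $T\cdot u^m$ will denote $T$ contracted $m$ times with
$u$. By the usual net bound, the spectral norm of $N$ is almost surely at most
a constant $C_0=C_0(d)$ for all large $n$.

At step $i\in[r]$, deflation computes
\begin{equation}\label{defl}
  S_i=S-\sum_{j<i}\hat\lambda_ju_j^{\otimes d},\qquad
  u_i\in\operatorname*{arg\,max}_{\|u\|=1}S_i\cdot u^d,\qquad
  \hat\lambda_i=S_i\cdot u_i^d .
\end{equation}
The \emph{summary statistics} are $\hat\lambda_i$,
$\hat\rho_{ij}=\ip{u_i}{x_j}$ and $\hat\eta_{ij}=\ip{u_i}{u_j}$. A maximizer
satisfies the eigenvalue equation $S_i\cdot u_i^{d-1}=\hat\lambda_iu_i$, that
is,
\begin{equation}\label{chain}
  F_i:=(X+N)\cdot u_i^{d-1}
  -\sum_{j\le i}\hat\lambda_j\hat\eta_{ij}^{d-1}u_j=0 .
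\end{equation}
We call any solution $(\hat\lambda_i,u_i)_{i\le k}\in(\R\times\sph)^k$ of
$F_1=\dots=F_k=0$ a \emph{chain} of length $k$. Set
\[
  V_0=\spn(x_1,\dots,x_r),\qquad V_k=V_0+\spn(u_1,\dots,u_k),
\]
and let $y_i$ be the projection of $u_i$ on $V_0^\perp$. Along a chain,
$N\cdot u_i^{d-1}\in V_i$. We write $N_V$ for the restriction of $N$ to a
subspace $V$, that is, its orthogonal projection on $V^{\otimes d}$.

Let $\Sym$ denote symmetrization. For symmetric tensors $\tau,\tau'$ of order
$d-1$ and vectors $v,v'$, averaging over the $d$ positions of $v$ gives
\begin{equation}\label{sym}
  \ip{\Sym(\tau\otimes v)}{\Sym(\tau'\otimes v')}
  =\tfrac1d\ip{\tau}{\tau'}\ip{v}{v'}+\kappa\ip{\tau\cdot v'}{\tau'\cdot v}.
\end{equation}
Since $N$ is an isotropic Gaussian vector, we obtain the following fact.
\begin{itemize}
\item[(G)] Fix a subspace $V$ and unit vectors $v_1,\dots,v_k\in V$. As $w$
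runs over an orthonormal basis of $V^\perp$, the vectors
$(\ip{N\cdot v_i^{d-1}}{w})_{i\le k}$ are centered Gaussian with covariance
$\frac1{nd}(\ip{v_i}{v_j}^{d-1})_{ij}$. These vectors, $N_V$ and $N_{V^\perp}$
are mutually independent.
\end{itemize}

\section{Main results}

\subsection{Associated random matrices}\label{sec:mat}

Regard $F=(F_1,\dots,F_k)\in\R^{nk}$ as a function of
$t=(\hat\lambda_i,u_i)_{i\le k}$. Since $F_i$ does not involve the later
pairs, the derivative of $F$ is block triangular. Its $i$th diagonal block
sends $(\ell,v)\in\R\times u_i^\perp$ to
$((d-1)S_i\cdot u_i^{d-2}-\hat\lambda_iI)v-\ell u_i$. Hence
\begin{equation}\label{jac}
  J:=|\det F'(t)|=\prod_{i\le k}|\det H_i|,
\end{equation}
where $H_i$ is the compression of $\hat\lambda_iI-(d-1)S_i\cdot u_i^{d-2}$ to
$u_i^\perp$. Random matrices enter the proof only through an upper bound on
$J$.

We use the Kac--Rice formula in the following form. Let $F(t)\in\R^p$ be
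smooth in a point $t$ of a $p$-dimensional Riemannian manifold and affine in
$N$, with a nondegenerate Gaussian density $p_t$ for each $t$. Then almost
surely $J>0$ at every zero of $F$, and for Borel $f\ge0$,
\begin{equation}\label{KR}
  \E\sum_{t:\,F(t)=0}\frac{f(t,N)}{J}
  \le\int p_t(0)\,\E[f(t,N)\mid F(t)=0]\,dt .
\end{equation}
This is \cite[Theorems 6.2 and 6.4, Proposition 6.5]{AW} in local charts. The
formula there is an identity between measures in $(t,N)$, so it extends from
continuous weights to the weight $f\mathbf 1_{J>0}/J$.

\subsection{Limiting spectrum}

Let $\nu$ be the semicircle law on $[-2\sqrt\kappa,2\sqrt\kappa]$. The
dependence of $u_i$ on $N$ is harmless, because Wigner's theorem holds at all
points of the sphere simultaneously. The argument is a known one; see
\cite{Sub21}.

\begin{lemma}\label{spec}
Almost surely, for every sequence of vectors $u\in\sph$, the empirical
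spectral measure of $(d-1)N\cdot u^{d-2}$ converges weakly to $\nu$.
\end{lemma}

\begin{proof}
Let $\varphi$ be bounded and Lipschitz, and let
$Z(u)=\frac1n\tr\varphi((d-1)N\cdot u^{d-2})$. For fixed $u$, the compression
of this matrix to $u^\perp$ is a GOE matrix with off-diagonal variance
$\kappa/n$. So $\E Z(u)$, which does not depend on $u$, tends to
$\int\varphi\,d\nu$. By the Hoffman--Wielandt inequality, $Z(u)$ is
$O(1/n)$-Lipschitz in $W$. It therefore deviates from its mean by
$\varepsilon$ with probability at most $2e^{-c\varepsilon^2n^2}$. This remains
summable after a union bound over an $\varepsilon$-net of size
$(3/\varepsilon)^n$. Finally, $Z$ is $O(1)$-Lipschitz in $u$ when $N$ has
spectral norm at most $C_0$. Countably many $\varepsilon$ and $\varphi$
suffice.
\end{proof}

For $\lambda>2\sqrt\kappa$, let
$h=h(\lambda)=\frac12(\lambda+\sqrt{\lambda^2-4\kappa})$. Thus
$h>\sqrt\kappa$, $\lambda=h+\kappa/h$ and $\int(\lambda-x)^{-1}\nu(dx)=1/h$.
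Integrating the last identity gives
\[
  \Phi(\lambda):=\int\log(\lambda-x)\,\nu(dx)=\log h+\frac{\kappa}{2h^2}.
\]
Consider chains with $\hat\lambda_i\to\lambda_i>2\sqrt\kappa$. The matrices
$H_i$ have bounded operator norm, and $(S_i-N)\cdot u_i^{d-2}$ has rank at
most $2r$. Lemma~\ref{spec}, eigenvalue interlacing and the upper
semicontinuity of $\log|x|$ give
\begin{equation}\label{det}
  \frac1n\log J\le\sum_{i\le k}\Phi(\lambda_i)+o(1).
\end{equation}

We also need one fact about pure noise. The function
\[
  \Theta(\lambda)=\tfrac12+\tfrac12\log d+\Phi(\lambda)-\tfrac12\lambda^2
\]
is decreasing, since $\Theta'=1/h-\lambda<0$. It has a zero
$\ls>2\sqrt\kappa$, and
\begin{equation}\label{gs}
  \E\max_{\|v\|=1}N\cdot v^d\longrightarrow\ls .
\end{equation}
This is the ground state energy of the spherical $d$-spin model; see
\cite{ABC}, and \cite[Appendix IV]{Sub17} for all $d\ge3$. For $d=3$,
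$2\sqrt\kappa\approx1.633$ and $\ls\approx1.657$. We use (\ref{gs}) only to
check that the maximizers in (\ref{defl}) have limiting value at least $\ls$.

\subsection{Limiting summary statistics}

\begin{assumption}[Convergence]\label{ass}
Along some sequence $n\to\infty$, we are given chains of length $r$ with
$\hat\lambda_i\to\lambda_i$, $\hat\rho_{ij}\to\rho_{ij}$ and
$\hat\eta_{ij}\to\eta_{ij}$. For each $i$, some $\rho_{ij}$ is nonzero. For
each $i$, either the $u_i$ are maximizers as in (\ref{defl}), or
$\lambda_i\ge\ls$.
\end{assumption}

For the deflation (\ref{defl}), this is weaker than
\cite[Assumption 3.2]{SGG}. That assumption requires almost sure convergence
along all $n$, with every $\rho_{ij}$ and $\eta_{ij}$ nonzero and every
$\lambda_i>2\sqrt\kappa$.

Given $\lambda_i>2\sqrt\kappa$ and $\eta$, write $h_i=h(\lambda_i)$ and define
two lower triangular $r\times r$ matrices $\chi$ and $K$ by
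\begin{equation}\label{chi}
  \chi_{ii}=\frac1{h_i},\qquad
  K_{ij}=\lambda_j\eta_{ij}^{d-1}-\kappa\,\chi_{ij}\eta_{ij}^{d-2}
  \quad(j\le i),\qquad K\chi=I .
\end{equation}
These conditions determine $\chi$ recursively. Indeed $K_{ii}=h_i$, and for
$j<i$ the entry $(K\chi)_{ij}$ is affine in $\chi_{ij}$ with slope
$h_i-\kappa\eta_{ij}^{d-2}/h_j>0$. The other entries of $\chi$ that it
involves are closer to the diagonal.

\begin{theorem}\label{main}
Almost surely, every sequence of chains satisfying Assumption~\ref{ass} has
$\lambda_i\ge\ls$ for all $i$, and for all $i,j\in[r]$,
\begin{equation}\tag{S$'$}\label{Sp}
\boxed{\;
\begin{aligned}
  \sum_{k=1}^r\beta_k\rho_{ik}^{d-1}\alpha_{kj}
    &=\sum_{k\le i}K_{ik}\rho_{kj},\\
  \sum_{k=1}^r\beta_k\rho_{ik}^{d-1}\rho_{jk}
    &=\sum_{k\le i}K_{ik}\eta_{kj}
      -\frac1d\sum_{k\le j}\chi_{jk}\eta_{ik}^{d-1}.
\end{aligned}\;}
\end{equation}
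\end{theorem}

The proof uses three lemmas. The first says that each step finds a new
direction.

\begin{lemma}\label{indep}
Almost surely, for every sequence of chains of length $k\le r$ with convergent
statistics and $\lambda_1,\dots,\lambda_k\ne0$, the limiting Gram matrix of
$y_1,\dots,y_k$ is nonsingular.
\end{lemma}

\begin{proof}
By induction, assume the claim for $k-1$. Choose $\bar u_1,\dots,\bar u_k\in
\R^k$ with Gram matrix $(\eta_{ij})$. The first $k-1$ of them are linearly
independent.

We first show that $(\eta_{ij}^{d-1})_{i,j\le k}$ is nonsingular. Otherwise
$\sum_lb_l\bar u_l^{\otimes(d-1)}=0$, with $b_j\neq0$ for some $j<k$. Contract
$d-2$ times with a vector $w$ such that $\ip{w}{\bar u_l}=\delta_{jl}$ for
$l<k$. This gives $\bar u_k=\pm\bar u_j$, and hence
$S_k\cdot u_j^{d-1}=\pm\lambda_ku_j+o(1)$. But the $j$th eigenvalue equation
gives $S_k\cdot u_j^{d-1}=-\sum_{j<l<k}\hat\lambda_l\hat\eta_{jl}^{d-1}u_l$.
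This contradicts the independence of $\bar u_1,\dots,\bar u_{k-1}$.

Now suppose that $\dist(u_k,V_{k-1})\to0$. Round $u_1,\dots,u_{k-1}$ to points
$v_1,\dots,v_{k-1}$ of a fixed $\varepsilon$-net of $\sph$. Then round $u_k$
to a point $v_k$ of a fixed $\varepsilon$-net of the unit sphere of
$V=V_0+\spn(v_1,\dots,v_{k-1})$. By the induction hypothesis, the projection
of $u_k$ on $V_{k-1}$ has bounded coefficients on $u_1,\dots,u_{k-1}$, so
$\|u_k-v_k\|=O(\varepsilon)$. By the previous paragraph and (\ref{chain}),
there is an integer $C$ such that, for all small $\varepsilon$ and all large
$n$ in the sequence,
\[
  (\ip{v_i}{v_j}^{d-1})_{ij}\succeq I/C,\qquad
  \dist(N\cdot v_i^{d-1},V)\le C\varepsilon\quad(i\le k).
\]
For a fixed tuple $(v_i)$, (G) bounds the probability of this event by
$(C'\varepsilon)^{k(n-2r)}$, where $C'=C'(C,d,r)$: multiply the maximum of the
Gaussian density by the volume of a ball. There are at most
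$(3/\varepsilon)^{(k-1)n+2r}$ tuples. For each $C$ and each small rational
$\varepsilon$, the union bound is summable in $n$, and the Borel--Cantelli
lemma concludes.
\end{proof}

When $y_1,\dots,y_k$ are linearly independent, apply Gram--Schmidt twice:
\[
  y_i=\sum_{l\le i}A_{il}e_l,\qquad
  u_i^{\otimes(d-1)}=\sum_{l\le i}B_{il}\tau_l,\qquad
  c_i:=\sqrt d\,\frac{A_{ii}}{B_{ii}} .
\]
Here $(e_l)$ and $(\tau_l)$ are orthonormal families, and $A,B$ are lower
triangular with positive diagonals. Let $\pi_i$ be the norm of the projection
of $u_i$ on $V_{i-1}$. Then $A_{ii}^2=1-\pi_i^2$. The earlier $\tau_l$ lie in
$V_{i-1}^{\otimes(d-1)}$, so $B_{ii}^2\ge1-\pi_i^{2(d-1)}\ge1-\pi_i^4>0$.
Therefore
\begin{equation}\label{cbound}
  c_i^2\le\frac{d}{1+\pi_i^2}\le\frac d{1+\max_j\hat\rho_{ij}^2}.
\end{equation}

For a subspace $V$, let $D(V)=\max\{N\cdot v^d:v\in\sph\cap V^\perp\}-m$,
where $m$ is the mean of this maximum for a deterministic subspace of the same
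dimension. For fixed $V$, Gaussian concentration gives
$\mathbb P(|D(V)|>s)\le2e^{-ns^2/2}$, and thus $\E e^{nD(V)^2/4}\le3$. The
second lemma is the upper bound on the restricted noise.

\begin{lemma}\label{count}
Fix $k\in[r]$ and $\delta>0$. Almost surely, for all large $n$, every chain of
length $k$ with $A_{ii}\ge\delta$ and $|\hat\lambda_i|\le1/\delta$ for all
$i$, and with $\|N_{V_k}\|\le1/\delta$, satisfies
\[
  \frac12\|N_{V_k}\|^2+\frac14D(V_k)^2
  \le\frac1n\log J+\sum_{i\le k}\Big(\frac12+\log c_i\Big)
  +O\Big(\frac{\log n}n\Big).
\]
\end{lemma}

\begin{proof}
We apply (\ref{KR}) on the open set where the $y_i$ are linearly independent.
Take
\[
  f=\exp\Big(\frac n2\|N_{V_k}\|^2+\frac n4D(V_k)^2\Big)
  \prod_{i\le k}\big(e^{1/2}c_i\big)^{-n}
\]
when the three constraints hold, and $f=0$ otherwise. It suffices to bound the
right side of (\ref{KR}) by $n^{O(1)}$. Markov's inequality and
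Borel--Cantelli then give $f/J\le n^{O(1)}$ at every chain, which is the
claim.

Fix $t$ and write $V=V_k$. By (G), the components of $F$ in $V$, the
components of $F$ in $V^\perp$, and $D(V)$ are independent. So the integrand
is $\prod_i(e^{1/2}c_i)^{-n}$ times three factors.
\begin{enumerate}
\item The components in $V$ are an affine function of $N_V$, with linear part
$T\mapsto(T\cdot u_i^{d-1})_{i\le k}\in V^k$. This map is onto: since $d\ge3$,
in a basis of $V$ containing the $u_i$ it lists distinct entries of the
symmetric tensor $T$. Its smallest singular value is bounded below
independently of $n$ and $t$, by compactness, because $\dim V\le2r$ and
$A_{ii}\ge\delta$. The weight $e^{n\|N_V\|^2/2}$ cancels the exponential in
the density of $N_V$. What remains is $n^{O(1)}$ times the volume of an affine
slice of a ball of radius $1/\delta$ in bounded dimension. This factor is
$n^{O(1)}$.
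\item The components in $V^\perp$ are $n-\dim V$ independent centered vectors
with covariance $BB^\top/(nd)$. As $B_{ii}\le1$, their density at $0$ is at
most $n^{O(1)}\prod_i(nd/2\pi)^{n/2}B_{ii}^{-n}$.
\item The last factor is $\E e^{nD(V)^2/4}\le3$.
\end{enumerate}
The first two items also show that $F(t)$ is nondegenerate. By the definition
of $c_i$, the integrand is at most
\[
  n^{O(1)}\prod_{i\le k}\Big(\frac n{2\pi e}\Big)^{n/2}A_{ii}^{-n}\,
  \mathbf 1_{A_{ii}\ge\delta}\,\mathbf 1_{|\hat\lambda_i|\le1/\delta}.
\]
Integrate over $u_k,\dots,u_1$ in turn. The sphere has area
$n^{O(1)}(2\pi e/n)^{n/2}$. For uniform $u_i$ and $p=\dim V_{i-1}$, the
variable $A_{ii}^2$ has the beta density
$n^{O(1)}s^{(n-p)/2-1}(1-s)^{p/2-1}$. Hence
$A_{ii}^{-n}\mathbf 1_{A_{ii}\ge\delta}$ has mean at most $n^{O(1)}$, and the
whole integral is at most $n^{O(1)}$.
\end{proof}

The third lemma is the only optimization in the proof.

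\begin{lemma}\label{scalar}
For $\lambda\ge\ls$ and $0<c<\sqrt d$,
\[
  \psi_\lambda(c):=\frac12+\log c+\Phi(\lambda)
  -\frac{\lambda^2c^2}{2(1+\kappa c^2)}\le0,
\]
with equality only at $c=1/h(\lambda)$.
\end{lemma}

\begin{proof}
The derivative $1/c-\lambda^2c/(1+\kappa c^2)^2$ has the sign of
$1+\kappa c^2-\lambda c=\kappa(c-1/h)(c-h/\kappa)$. So $\psi_\lambda$
increases strictly up to $1/h$, decreases strictly up to $h/\kappa$, and then
increases strictly. At $c=1/h$ we have $\lambda c=1+\kappa c^2$, which gives
$\psi_\lambda(1/h)=0$. At the endpoint, $1+\kappa d=d$ gives
$\psi_\lambda(\sqrt d)=\Theta(\lambda)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We work on the almost sure event where $N$ has spectral norm at most $C_0$ for
large $n$, $D(V_0)\to0$, and Lemmas~\ref{spec}, \ref{indep} and~\ref{count}
hold, the last for all rational $\delta$.

\smallskip\noindent\emph{Step 1: Pythagoras.}
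Suppose that $y_1,\dots,y_k$ are linearly independent, and put
$T_i=\sqrt d\,\Sym(\tau_i\otimes e_i)$. Since $e_i\perp V_{i-1}$, we have
$\tau_l\cdot e_i=0$ for $l<i$, and
$\tau_i\cdot e_i=(A_{ii}/B_{ii})u_i^{\otimes(d-2)}$. By (\ref{sym}), the $T_i$
are orthogonal and $\|T_i\|^2=1+\kappa c_i^2$. By (\ref{chain}),
$\ip{N\cdot u_l^{d-1}}{e_i}$ equals $0$ for $l<i$ and $\hat\lambda_iA_{ii}$
for $l=i$. Hence $\ip{N}{T_i}=\hat\lambda_ic_i$, and
\begin{equation}\label{pyth}
  N_{V_k}=\sum_{i\le k}\frac{\hat\lambda_ic_i}{1+\kappa c_i^2}\,T_i+R_k,
  \qquad
  \|N_{V_k}\|^2=\sum_{i\le k}\frac{\hat\lambda_i^2c_i^2}{1+\kappa c_i^2}
  +\|R_k\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: the two bounds meet.}
We show by induction on $k$ that
\[
  \lambda_k\ge\ls,\qquad c_k\to1/h_k,\qquad \|R_k\|\to0,\qquad D(V_k)\to0 .
\]
The tensors $S_k$ and $N$ agree on $V_{k-1}^\perp$, a subspace of bounded
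codimension. If $u_k$ is a maximizer, (\ref{gs}) thus gives
$\hat\lambda_k\ge\ls+D(V_{k-1})-o(1)$, and so $\lambda_k\ge\ls$. Otherwise
this inequality is assumed.

By Lemma~\ref{indep}, the Cholesky factors $A$ and $B$ converge to invertible
matrices. By (\ref{cbound}), each $c_i$ with $i\le k$ has a limit
$\bar c_i\in(0,\sqrt d)$. The norm $\|N_{V_k}\|$ is bounded because
$\dim V_k\le 2r$, so Lemma~\ref{count} applies for some $\delta$. Substituting
(\ref{det}) and (\ref{pyth}) into it gives
\[
  \frac12\|R_k\|^2+\frac14D(V_k)^2
  \le\sum_{i\le k}\psi_{\lambda_i}(\bar c_i)+o(1).
\]
By Lemma~\ref{scalar}, the left side tends to $0$ and $\bar c_i=1/h_i$. This
completes the induction. The coefficients in (\ref{pyth}) now tend to $1$, so
\begin{equation}\label{noise}
  N_{V_r}=T_1+\dots+T_r+o(1).
\end{equation}

\smallskip\noindent\emph{Step 3: reading off the equations.}
Set $\hat\chi=\sqrt d\,AB^{-1}$ and $z_i=d^{-1/2}\sum_lB_{il}e_l\in
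V_0^\perp$. Then
\begin{equation}\label{yz}
  y_i=\sum_{k\le i}\hat\chi_{ik}z_k,\qquad
  \ip{z_i}{z_k}=\frac1d\hat\eta_{ik}^{d-1}.
\end{equation}
The matrix $\hat\chi$ converges to a lower triangular matrix $\chi$ with
diagonal entries $1/h_i$. Define $K$ from this $\chi$ by the middle formula of
(\ref{chi}). By (\ref{sym}),
\[
  T_l\cdot u_i^{d-1}
  =d^{-1/2}B_{il}e_l+\kappa\sqrt d\,A_{il}\,\tau_l\cdot u_i^{d-2}.
\]
Sum over $l$, using
$\sqrt d\sum_lA_{il}\tau_l=\sum_k\hat\chi_{ik}u_k^{\otimes(d-1)}$. Since
$N\cdot u_i^{d-1}\in V_r$, (\ref{noise}) gives
\[
  N\cdot u_i^{d-1}=z_i+\kappa\sum_{k\le i}\chi_{ik}\eta_{ik}^{d-2}u_k+o(1).
\]
The eigenvalue equation (\ref{chain}) therefore becomes
\begin{equation}\label{vec}
  \sum_{k\le i}K_{ik}u_k=X\cdot u_i^{d-1}+z_i+o(1).
\end{equation}
Projecting (\ref{vec}) on $V_0^\perp$ gives $\sum_k(K\chi)_{ik}z_k=z_i+o(1)$.
The limiting Gram matrix of the $z_k$ is nonsingular, so $K\chi=I$, and $\chi$
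is the matrix defined in (\ref{chi}). By (\ref{yz}), the scalar products of
(\ref{vec}) with $x_j$ and with $u_j$ give the two lines of (\ref{Sp}).
\end{proof}

We now compare with \cite{SGG}. The function $h$ there is ours, and the
functions $g$ and $q$ there satisfy $g(\lambda/(d-1))=-(d-1)/h(\lambda)$ and
$q(\lambda)=-1/(d\,h(\lambda))$. The printed system thus reads
\begin{equation}\tag{S}\label{S}
\begin{aligned}
  \sum_k\beta_k\rho_{ik}^d
   &=\lambda_i-\frac1{h_i}+\sum_{k<i}\lambda_k\eta_{ik}^d,\\
  \sum_k\beta_k\rho_{ik}^{d-1}\alpha_{kj}
   &=h_i\rho_{ij}+\sum_{k<i}\lambda_k\eta_{ik}^{d-1}\rho_{kj},\\
  \sum_k\beta_k\rho_{ik}^{d-1}\rho_{jk}
   &=h_i\eta_{ij}-\frac{\eta_{ij}^{d-1}}{d\,h_j}
     +\sum_{k<i}\lambda_k\eta_{ik}^{d-1}\eta_{kj}\qquad(j<i).
\end{aligned}
\end{equation}
These are the equations obtained from (\ref{Sp}) when the off-diagonal entries
of $\chi$ are replaced by zero, also inside $K$.

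\begin{corollary}\label{cor}
Let $r\ge2$, suppose that Assumption~\ref{ass} holds, and set
\[
  \omega=\frac{\lambda_1\eta_{12}^{d-1}}{h_1h_2-\kappa\eta_{12}^{d-2}} .
\]
The equations of (\ref{S}) with $i=1$ hold. Those with $i=2$ hold after
adding, respectively,
\[
  \omega\,\eta_{12}^{d-1},\qquad
  \kappa\,\omega\,\eta_{12}^{d-2}\rho_{1j},\qquad
  \kappa\,\omega\,\eta_{12}^{d-2}
\]
to the right sides of the three lines. In particular, (\ref{S}) fails whenever
$\eta_{12}\ne0$.
\end{corollary}

\begin{proof}
The equation $(K\chi)_{21}=0$ gives $\chi_{21}=-\omega$. Substitute this in
(\ref{Sp}) and use $\kappa+1/d=1$. The first added term is positive when
$\eta_{12}\neq0$.
\end{proof}

\section{Discussion}

Corollary~\ref{cor} refutes \cite[Theorem 3.3]{SGG} provided that its
hypothesis can be satisfied. We check this on an example.

\begin{proposition}\label{ex}
Let $r=2$ and $d=3$, identify $V_0$ with $\R^2$, and take
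\[
  X=s\Big(\frac1{120}(4,5)^{\otimes3}+\frac1{24}(4,-1)^{\otimes3}\Big).
\]
For every sufficiently large fixed $s$, the summary statistics of (\ref{defl})
converge almost surely to deterministic nonzero limits, with
$\lambda_1,\lambda_2>2\sqrt\kappa$. These limits do not solve (\ref{S}).
\end{proposition}

\begin{proof}
First deflate $X/s$ without noise. On the unit circle,
\[
  (X/s)\cdot(a,b)^3=\tfrac{16}5a^3+3ab^2+b^3=\tfrac15a^3+3a+b^3
  \le\tfrac15+3a+1-a^2\le\tfrac{16}5 ,
\]
and the unique maximizer is $a_1^\circ=(1,0)$. The residual $3ab^2+b^3$ is
critical on the circle where $b(b-2a)(b+a)=0$. Its unique maximizer is
$a_2^\circ=(1,2)/\sqrt5$, with value $4/\sqrt5$. Both maxima are
nondegenerate: the second derivatives along the circle are $-18/5$ and
$-18/\sqrt5$. No two of $x_1,x_2,a_1^\circ,a_2^\circ$ are orthogonal.

Now restore the noise, and let $a_i=u_i-y_i\in\R^2$. The spectral norm of
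$N/s$ is eventually at most $C_0/s$. So, once $s$ is large, all limit points
of $(\hat\lambda_1/s,a_1,\hat\lambda_2/s,a_2,\hat\eta_{12})$ lie in any
prescribed neighborhood of the noiseless values. Theorem~\ref{main} applies to
each limit point. By (\ref{yz}) and (\ref{vec}), each one solves the seven
scalar equations
\[
  \sum_k\frac{K_{ik}}s\,a_k=\frac Xs\cdot a_i^2,\qquad
  \eta_{ij}=\ip{a_i}{a_j}+\frac13\sum_{k,l}\chi_{ik}\chi_{jl}\eta_{kl}^2
  \quad(j\le i),
\]
where $\eta_{ii}=1$. The quantities $h_i/s$ and $s\chi$ are smooth functions
of $(\lambda_1/s,\lambda_2/s,\eta_{12},1/s)$ near $1/s=0$. At $1/s=0$ the
system consists of the noiseless chain equations, $\|a_i\|=1$ and
$\eta_{12}=\ip{a_1}{a_2}$. Its Jacobian there is invertible, by (\ref{jac})
and the nondegeneracy of the maxima. By the implicit function theorem, for
large $s$ the system has exactly one solution in a fixed neighborhood of the
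noiseless values. All limit points thus coincide with this deterministic
solution, and Corollary~\ref{cor} applies.
\end{proof}

\paragraph{A direct check.}
The discrepancy in this example can also be seen without
Theorem~\ref{main}. Let $\zeta_i$ be the projection of $N\cdot(a_i^\circ)^2$
on $V_0^\perp$. As $n\to\infty$, we have $N_{V_0}\to0$, while (G) and the law
of large numbers give $\|\zeta_2\|^2\to\frac13$ and
$\ip{\zeta_1}{\zeta_2}\to\frac1{15}$. Write $\simeq$ for equality up to errors
that vanish when $n\to\infty$ and then $s\to\infty$. Projecting (\ref{chain})
on $V_0^\perp$ gives $\hat\lambda_1y_1\simeq\zeta_1$ and
$\hat\lambda_2y_2\simeq\zeta_2-\frac15\zeta_1$. Expanding $u_2=a_2+y_2$, where
$\|y_2\|=O(1/s)$, we get
\[
  \hat\lambda_2\,N\cdot u_2^3\simeq3\ip{\zeta_2}{\hat\lambda_2y_2}
  \simeq\frac{24}{25}.
\]
The first line of (\ref{S}) says that $N\cdot u_2^3\to1/h_2$, which would give
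$1$ instead. Corollary~\ref{cor} gives
$\lambda_2(1/h_2-\omega\eta_{12}^2)\simeq1-\eta_{12}^4\simeq24/25$.

\paragraph{Meaning of the correction.}
The subtracted tensor $\hat\lambda_1u_1^{\otimes d}$ depends on the noise, and
removing it also removes part of the noise seen by $u_2$. The entry
$\chi_{21}$ records this effect. It enters in the same way as the Onsager
terms of approximate message passing \cite{MR}. The effect is small at
moderate correlations. For $d=3$, $\eta_{12}=0.4$ and $\lambda_1=\lambda_2=5$,
the term missing from the first line of (\ref{S}) is about $0.005$. This may
explain why the simulations of \cite{SGG}, at $n=100$, did not reveal it.

\paragraph{Scope.}
Theorem~\ref{main} covers the deflation (\ref{defl}) in the whole range
considered in \cite{SGG}, where $r\ge2$. Nothing is lost by taking $d\ge3$:
for matrices, $S_2u_1=0$ and $\hat\lambda_2\ne0$ force $\hat\eta_{12}=0$,
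which \cite{SGG} excludes. The hypothesis of \cite{SGG} can also be read as
allowing arbitrary eigenpairs in place of maximizers. The counterexample
applies to that reading too, and Theorem~\ref{main} covers such eigenpairs
when $\lambda_i\ge\ls$. We prove nothing about non-maximizing eigenpairs with
$2\sqrt\kappa<\lambda_i<\ls$. For $r=1$, the computations of \cite{BMMN,RBBC}
indicate that these are exponentially many and have a continuum of alignments,
so we do not expect any system of this kind to hold for them.

\end{document}
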